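# A Neumann interface optimal control problem with a cusped interface and sharp error estimates for its discretization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the optimal control of a planar elliptic interface problem through its flux jump, when the interface is smooth except for one outward cusp of order $\gamma\in(1,2)$. The domain is a rectangle, the coefficient is piecewise constant, and the target lies in $W^{1,s}$ for some $s>2$. The optimal state has an $r\log r$ singularity unless the optimal control vanishes at the tip. We extend the conforming linear immersed finite element to triangles cut by both sides of the cusp. The mesh is uniform and need not be aligned with the cusp, and integrals are exact. With piecewise constant controls and postprocessing, the $L^2$ error of the control is $O(h^{\gamma+1/2})$, $O(h^2|\log h|^{1/2})$ or $O(h^2)$ according as $\gamma<3/2$, $\gamma=3/2$ or $\gamma>3/2$. Examples attain each rate. The adjoint error in $L^2(\Omega)$ is $O(h^2)$. The error of the corrected state is $O(h^2)$ if the optimal control vanishes at the tip, and is of exact order $h^2|\log h|^{1/2}$ otherwise. On the waterdrop test interface, both logarithms occur for suitable data.

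**AMS:** 49J20, 49M25, 65N15, 65N30, 35B65.

## 1 Introduction

In a Neumann interface control problem two materials meet along a curve, and the state is steered by the jump of the flux across that curve. Heating along a contact line and evaporation from a porous medium are typical examples. Zhang, Ito and Li [22] discretized this problem by immersed finite elements (IFE) on a uniform mesh. For a $C^2$ interface they derived estimates of order $3/2$. Their computations, which show order two, use the waterdrop curve
$$\tfrac94(x_1^2+x_2^2)^2-2x_1(x_1^2+x_2^2)+3x_2^2=0.\tag{1.1}$$
This curve is not $C^2$. Near the origin it is the cusp $x_2\approx\pm\sqrt{2/3}\,x_1^{3/2}$, so neither subdomain is Lipschitz. The manufactured states and adjoint states in [22] are piecewise polynomial, and both the flux jump and the adjoint gradient vanish at the tip. We ask what an optimal solution looks like at such a cusp for general data, and how fast immersed elements converge to it.

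Piecewise $H^2$ regularity is known for certain transmission problems in domains with cuspidal boundary points [5, 11]. Estimates for touching inclusions are given in [7, 13]. Conforming IFE spaces were introduced by Li, Lin and Wu [14], and nonzero flux jumps were treated in [8, 9]. IFE functions on elements cut by several interfaces were constructed in [3]. Chen and Liu [4] give an adaptive unfitted method, with a posteriori estimates, for piecewise smooth interfaces.

For the control we use postprocessing [16] or variational discretization [10]. Yang, Wang and Xie [21] analyse interface control by an unfitted Nitsche method. Order two up to logarithms is known for Neumann boundary control [1, 20] and for controls supported on curves in three dimensions [12]. We know of no a priori error estimate for control on a cusped material interface.

In this paper we prove such estimates and show that they are sharp. Put
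$$\lambda_h=\Big(\int_h^1t^{2\gamma-4}dt\Big)^{1/2}\simeq\begin{cases}h^{\gamma-3/2},&1<\gamma<3/2,\\ |\log h|^{1/2},&\gamma=3/2,\\ 1,&3/2<\gamma<2.\end{cases}$$
Under the assumptions of Section 2, the control error is $O(h^2\lambda_h)$, so the waterdrop is the critical case. This loss does not spread to the adjoint state, which converges with order two in $L^2(\Omega)$ for every $\gamma$. The state loses a factor $|\log h|^{1/2}$ for a different reason: the two sides of the cusp act together as a line source that ends at the tip. No assumption on the active set is needed.

The proofs adapt several classical tools: tangential differentiation in laminates [6], comparison with corrected linear functions [2, 13], cancellation on uniform meshes [19], estimates on strips [15], and local energy estimates [18].

Section 2 treats the continuous problem and Section 3 its discretization. Upper bounds are proved in Section 4 and lower bounds in Section 5. Section 6 concludes.

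## 2 Model problem

### 2.1 Constraint equation

Let $\Omega$ be a rectangle, $\Gamma\subset\Omega$ a Jordan curve with interior $\Omega^-$, and $\Omega^+=\Omega\setminus\overline{\Omega^-}$. The normal $\mathbf n$ points into $\Omega^+$, $[v]=v^--v^+$, and $\beta$ equals a constant $\beta^\pm>0$ in $\Omega^\pm$. The state solves
$$-\nabla\cdot(\beta\nabla y)=f\ \text{ in }\Omega\setminus\Gamma,\qquad [y]=0,\quad[\beta\partial_{\mathbf n}y]=u\ \text{ on }\Gamma,\qquad y=0\ \text{ on }\partial\Omega.$$
Its weak form is
$$a(y,v):=(\beta\nabla y,\nabla v)=(f,v)+\langle u,v\rangle\qquad\forall v\in H^1_0(\Omega),$$
where $\langle u,v\rangle=\int_\Gamma uv$. We write this as $Ly=f+u\delta_\Gamma$, and its solution as $y=Af+Su$.

The norm of $L^2(D)$ is $\|\cdot\|_D$, and $\|\cdot\|=\|\cdot\|_\Omega$. Derivatives $D^k$ are taken separately in $\Omega^\pm$. We write $r=|x|$, and $B_\rho$ for the disc of radius $\rho$ about the origin $O$.

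**Assumption 1.** The curve $\Gamma$ is $C^\infty$ except at $O$. In suitable Cartesian coordinates, $\Omega^-$ is given in a small disc $B_{2r_0}$ by $x_1>0$, $g_-(x_1)<x_2<g_+(x_1)$. For some $\gamma\in(1,2)$ and all $k\ge0$, with $\delta=g_+-g_->0$,
$$|g_\pm^{(k)}(t)|\le C_kt^{\gamma-k},\qquad|\delta^{(k)}(t)|\le C_k\delta(t)t^{-k}.$$
The graphs of $g_\pm$ are called the branches $\Gamma_\pm$.

**Remark 1.** Equation (1.1) is quadratic in $x_2^2$. It has a nonnegative root exactly for $0\le x_1\le8/9$, and $g_\pm(t)=\pm t^{3/2}G(t)$ with $G$ analytic and $G(0)=\sqrt{2/3}$. Thus the waterdrop satisfies Assumption 1 with $\gamma=3/2$.

We use three classical facts.

- By Meyers' theorem [17], for $s>2$ close to $2$, solutions of divergence form equations with $W^{-1,s}$ data satisfy local $W^{1,s}$ estimates. Hence, by reflection at $\partial\Omega$, $A:L^2(\Omega)\to W^{1,s}$ and $S:L^2(\Gamma)\to W^{1,s}$ are bounded. We fix such an $s$, with $r^{\gamma-2}\in L^s(\Omega)$.
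- Consequently, on any disc $B$ of radius $\rho$,
$$\operatorname{osc}_Bv\le C(\|\nabla v\|_{2B}+\rho\|Lv\|_{2B}).\tag{2.1}$$
- The trace inequalities for $H^1(\Omega)$ hold on $\Gamma$, which is a finite union of Lipschitz arcs.

Let $\vartheta$ be the polar angle, continuous in $\Omega^+\cap B_{2r_0}$ and equal to $\pi$ on the negative $x_1$-axis. The singular function is
$$\Theta=-\frac1{\pi\beta^+}\begin{cases}x_1\log r+x_2(\pi-\vartheta)&\text{in }\Omega^+,\\ x_1\log x_1&\text{in }\Omega^-.\end{cases}$$
For $c\in\mathbb R^2$ put $c^+=(c_1,\beta^-c_2/\beta^+)$.

**Lemma 2.1.** There are functions $\ell_c,Y\in H_0^1(\Omega)$, piecewise $C^{1,1}$ away from $O$, with the following properties.

(a) $\ell_c$ is linear in $c$ and has zero flux jump. It equals $c\cdot x$ in $\Omega^-\cap B_{r_0}$, and $|D^k(\ell_c-c^+\cdot x)|\le C_k|c|r^{\gamma-k}$ in $\Omega^+\cap B_{r_0}$.

(b) For a given $u$ that is Lipschitz near $\Gamma$, we have $LY-u\delta_\Gamma\in L^2(\Omega)$, and $|D^k(Y-u(O)\Theta)|\le Cr^{\gamma-k}|\log r|$ in $B_{r_0}$ for $k\le2$.

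*Proof.* In (a) start from $v^-=c\cdot x$, $v^+=c^+\cdot x$ and $u=0$. In (b) start from $v=u(O)\Theta$. Let $\zeta$ be a cutoff supported in $(-\frac12,\frac12)$ and equal to one on $[-\frac14,\frac14]$. Above $\Gamma_+$ and below $\Gamma_-$, add to $v^+$ the function
$$\zeta(x_2/x_1)\Big(\varphi_\pm(x_1)+\int_{x_1}^{x_1+x_2-g_\pm(x_1)}\psi_\pm(t)\,dt\Big).\tag{2.2}$$
With $\partial_*=\partial_2-g_\pm'\partial_1$, both jump conditions hold if, on $\Gamma_\pm$,
$$\varphi_\pm=v^--v^+,\qquad\beta^+\big((1+g_\pm'^2)\psi_\pm-g_\pm'\varphi_\pm'\big)=\beta^-\partial_*v^--\beta^+\partial_*v^+\mp u\sqrt{1+g_\pm'^2}.$$
The terms of order one on the right cancel. In (b) this follows from $\beta^+\partial_2\Theta^+=\vartheta/\pi-1$. Thus $\varphi_\pm^{(k)}$ and $\psi_\pm^{(k-1)}$ are $O(t^{\gamma-k})$, with an extra factor $|\log t|$ and $k\le2$ in (b). This gives the stated bounds. Moreover, $\Theta^+$ is harmonic, and $|D^2\Theta^-|=C/x_1$ is square integrable in the cusp because $\gamma>1$.

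Finally, multiply by a cutoff equal to one on $B_{r_0}$. The remaining defect in the flux jump is Lipschitz and supported away from $O$. Remove it by the integral term of (2.2), using local graph coordinates and a partition of unity. ∎

Put $K_\rho=B_\rho\setminus B_{\rho/2}$, $K^*_\rho=B_{2\rho}\setminus B_{\rho/4}$ and $\Sigma_d=\{\operatorname{dist}(x,\Gamma)<d\}$. Near $\Gamma\cap K_\rho^*$ the branches separate three layers, of which the middle one is thin.

**Lemma 2.2.** Let $Lv=F+\eta\delta_\Gamma$ in $K_\rho^*$, with $\rho\le r_0/2$. The following hold uniformly in $\rho$.

(a) $\|\nabla v\|_{K_\rho\cap\Sigma_d}\le Cd^{1/2}\big(\rho^{-1/2}\|\nabla v\|_{K_\rho^*}+\rho^{1/2}\|F\|_{K_\rho^*}+\|\eta\|_{\Gamma\cap K_\rho^*}\big)$.

(b) If $\eta=0$, then $\|D^2v\|_{K_\rho}\le C(\rho^{-1}\|\nabla v\|_{K_\rho^*}+\|F\|_{K_\rho^*})$.

(c) Dilate by $1/\rho$. Suppose that $\eta=0$, that $\|\nabla v\|_{K_1^*}\le1$, and that on each layer $F$ is locally the restriction of a function of $W^{1,s}$ norm at most one. Then in $K_1$ the same holds for $\nabla v$ and $D^2v$, with norm at most $C$. In particular they are bounded and uniformly Hölder continuous on each layer.

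The same estimates hold, with $\rho=1$, on interior regions away from $O$.

*Proof.* Only a neighbourhood of $\Gamma$ needs attention. Use the coordinates
$$\xi_1=\frac{x_1}\rho,\qquad \xi_2=\frac{\delta(\rho)}{\delta(x_1)}\,\frac{x_2-g_-(x_1)}\rho.$$
As a function of $x/\rho$, this is a diffeomorphism with uniformly bounded derivatives and inverse. It maps the branches to two horizontal lines. The coefficient becomes $\mathcal B=\beta(\xi_2)\mathcal B_0(\xi)$ with $\mathcal B_0$ uniformly smooth. Put $\sigma=(\mathcal B\nabla v)_2$. On each layer $\nabla v$ is a smooth linear combination of $\partial_1v$ and $\sigma$. After absorbing Jacobians in the data,
$$\partial_2\sigma=-\partial_1(\mathcal B\nabla v)_1-F-\eta\delta_\Gamma.\tag{2.3}$$

If $\eta=0$, difference quotients in $\xi_1$ give $\partial_1v\in H^1_{\rm loc}$. Then (2.3) gives $\sigma\in H^1_{\rm loc}$, which proves (b).

In (c) we have $\partial_1F\in L^s$. Meyers' estimate, applied successively to $v,\partial_1v,\partial_1^2v$, bounds these functions in $W^{1,s}_{\rm loc}$. By (2.3) the same holds for $\sigma$ and $\partial_1\sigma$. On each layer $D^2v$ is a smooth linear combination of $\partial_1v,\sigma,\partial_1^2v,\partial_1\sigma$ and $F$. This proves (c).

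For (a), split $v$ into a part covered by (b) and the solution with source $\eta\delta_\Gamma$ and zero boundary values. Let $\chi$ be a cutoff. For the second part, $\eta\mapsto\chi\nabla v$ is bounded from $H^{-1/2}$ to $L^2$. By difference quotients it is also bounded from $H^{1/2}$ to $L^2_{\xi_2}H^1_{\xi_1}$. Interpolation shows that, for $\eta\in L^2$, $U=\chi(\partial_1v,\sigma)$ is bounded in $L^2_{\xi_2}H^{1/2}_{\xi_1}$.

On each layer, $\partial_2U$ is then bounded in $L^2_{\xi_2}H^{-1/2}_{\xi_1}$. Hence $\frac d{d\xi_2}\|U(\cdot,\xi_2)\|_{L^2}^2$ is bounded in $L^1$ on each layer. Across a line, $\|U(\cdot,\xi_2)\|_{L^2}$ jumps by at most $C\|\eta\|_{L^2}$. So it is bounded in $\xi_2$, and integration over the strips gives (a).

No step depends on the distance between the lines. Away from $O$ the same proof applies with one line. ∎

For $v\in H^1(B_R)$ and $\rho\le R\le r_0$ define
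$$m(\rho)=\frac{\|\nabla v\|_{B_\rho}}\rho,\qquad E(\rho)=\min_c\frac{\|\nabla(v-\ell_c)\|_{B_\rho}}\rho,\qquad N(\rho)=\sup_{\phi\in H_0^1(B_\rho)}\frac{a(v,\phi)}{\rho\|\nabla\phi\|},$$
and let $c(\rho)$ attain the minimum. Since $\|\nabla\ell_c\|_{B_\rho}\simeq\rho|c|$, we have $m\simeq|c(\rho)|+E$ and $|c(\rho/2)-c(\rho)|\le CE(\rho)$. Sums over radii are dyadic. Fix $0<\epsilon<\min\{(\gamma-1)/2,\,2-\gamma\}$.

**Lemma 2.3.** For $\rho=2^{-k}R$,
$$m(\rho)\le C(R/\rho)^\epsilon m(R)+C\sum_{\rho\le t\le R}(t/\rho)^\epsilon N(t),$$
$$E(\rho)\le C(\rho/R)^{1-\epsilon}m(R)+C\sum_{\rho\le t\le R}(\rho/t)^{1-\epsilon}\big(N(t)+t^{\gamma-1}m(t)\big).$$

*Proof.* Let $Lv_1=0$ in $B_t$ with the boundary values of $v$. Let $v_2$ be harmonic in $B_{t/2}$ with the boundary values of $v_1$. Then $\|\nabla(v-v_1)\|_{B_t}\le CtN(t)$. Since $|\Omega^-\cap B_t|\le Ct^{1+\gamma}$, Meyers' and Hölder's inequalities give, as $t\to0$,
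$$\|\nabla(v_1-v_2)\|_{B_{t/2}}\le C\|\nabla v_1\|_{\Omega^-\cap B_{t/2}}\le o(1)\,t\,m(t).$$
Choose $c$ with $c^+=\nabla v_2(O)$. Interior estimates for $v_2$ and Lemma 2.1(a) give, for $\theta\le1/4$,
$$m(\theta t)\le\Big(C+\frac{o(1)}\theta\Big)m(t)+\frac C\theta N(t),\qquad E(\theta t)\le\Big(C\theta+\frac{o(1)}\theta\Big)m(t)+\frac C\theta N(t).$$
Apply the second inequality to $v-\ell_{c(t)}$. This replaces $m(t)$ by $E(t)$. It adds $Ct^{\gamma-1}m(t)$ to $N(t)$, because $\|L\ell_c\|_{B_t}\le Ct^{\gamma-1}|c|$.

Fix a dyadic $\theta$ so that, for small $t$, the two factors are at most $\theta^{-\epsilon}$ and $\theta^{1-\epsilon}$, and iterate. Intermediate radii and the finitely many large radii only change $C$. ∎

**Lemma 2.4.** (a) Let $Lv=F\in L^2(B_R)$ and $X=m(R)+\|F\|_{B_R}$. Then
$$m(\rho)\le C(R/\rho)^\epsilon X,\qquad\sum_\rho E(\rho)^2+\|D^2v\|^2_{B_{R/2}}\le CX^2.$$
In particular $\|D^2AF\|\le C\|F\|$.

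(b) For $p=AF$ with $F\in L^s(\Omega)$, the limit $c=\lim c(\rho)$ exists and is a bounded linear function of $F$. If $\|F\|_{W^{1,s}}\le1$, then near $O$
$$|\nabla(p-\ell_c)|\le Cr^{\gamma-1},\qquad|D^2p|\le Cr^{\gamma-2},\qquad\|D^3p\|_{K_\rho}\le C\rho^{\gamma-2}.\tag{2.4}$$

(c) For $v=S\eta$ we have $\sum_\rho\rho\,m(\rho)^2\le C\|\eta\|_\Gamma^2$ and $m(\rho)\le C\rho^{-\epsilon}\|\eta\|_{L^\infty(\Gamma)}$.

*Proof.* (a) By Sobolev's inequality,
$$N(t)\le Ct^{-1/3}\|F\|_{L^{3/2}(B_t)}\le C\sum_{\rho\le t}(\rho/t)^{1/3}\|F\|_{K_\rho}.$$
Thus $\sum N(t)^2\le CX^2$. Lemma 2.3 and Young's inequality for sequences give the bounds on $m$ and $E$. Lemma 2.2(b), applied to $v-\ell_{c(2\rho)}$, gives
$$\|D^2v\|_{K_\rho}\le C\big(E(2\rho)+\|F\|_{K^*_\rho}+\rho^{\gamma-1}m(2\rho)\big).$$
Square and sum. Near $\partial\Omega$ use the $H^2$ regularity of the Laplacian on a rectangle.

(b) Here $N(t)\le Ct^{1-2/s}\|F\|_{L^s}$, so $E(\rho)$ decays like a positive power of $\rho$. Hence $c(\rho)$ converges and $m$ is bounded. For bounded $F$, a second use of Lemma 2.3 gives $E(\rho)+|c(\rho)-c|\le C\rho^{\gamma-1}$. Now apply Lemma 2.2(c) to $\rho^{-\gamma}(p-\ell_c)(\rho\,\cdot)$.

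(c) The trace inequality gives $N(t)\le Ct^{-2/3}\|\eta\|_{L^{3/2}(\Gamma\cap B_t)}$. As in (a), $\sum tN(t)^2\le C\|\eta\|_\Gamma^2$. Also $N(t)\le C\|\eta\|_{L^\infty}$. Apply Lemma 2.3, noting that $\epsilon<1/2$. ∎

### 2.2 Cost functional

Let $\alpha>0$ and $u_a<u_b$ be real numbers, $f\in L^2(\Omega)$ and $y_d\in W^{1,s}(\Omega)$. Any $s>2$ is allowed, since it can be decreased.

**Problem (P).** Minimize
$$\tfrac12\|Af+Su-y_d\|^2+\tfrac\alpha2\|u\|_\Gamma^2\quad\text{over}\quad U_{ad}=\{u\in L^2(\Gamma):u_a\le u\le u_b\}.$$

### 2.3 Optimality system

The problem is strictly convex. Its unique solution is characterized by
$$y^*=Af+Su^*,\qquad p^*=A(y^*-y_d),\qquad u^*=\mathcal P(-p^*/\alpha),\tag{2.5}$$
where $\mathcal P$ is the projection onto $[u_a,u_b]$. The last formula also defines $u^*$ off $\Gamma$.

**Theorem 2.5.** The adjoint state $p^*$ satisfies (2.4), and $u^*$ is Lipschitz near $\Gamma$. The function $y^*-u^*(O)\Theta$ is piecewise $H^2$ near $O$. Hence $y^*$ is piecewise $H^2$ in $\Omega$ if and only if $u^*(O)=0$.

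*Proof.* Since $y^*-y_d\in W^{1,s}$, Lemma 2.4(b) gives the first two claims. Take $Y$ from Lemma 2.1 with $u=u^*$. Then $L(y^*-Y)\in L^2$, so $y^*-Y$ is piecewise $H^2$. Finally, $|D^2\Theta|\simeq1/r$ is not square integrable in $\Omega^+$. ∎

In particular, the singularity is present for all data if $0\notin[u_a,u_b]$.

## 3 Numerical approximation

### 3.1 The immersed finite element method

Divide $\Omega$ into squares of side $h$ and cut them by parallel diagonals. The tip and the axis of the cusp may have any position relative to this mesh. We assume that $h$ is small and that all integrals are exact. Constants may depend on $\Gamma$, $\beta$ and the data, but not on $h$ or on the way the elements are cut.

A triangle $T$ is an interface element, $T\in\mathcal T_h^{int}$, if $\Gamma$ meets its interior. Let $x_T$ be the barycentre of $T$, and $\omega_T$ the union of $T$ and its edge neighbours. Put $\kappa=(r+h)^{\gamma-2}$ and $\kappa_T=\kappa(x_T)$. Let $\Sigma=\Sigma_{Ch}$ with a fixed large $C$.

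Given nodal values of $v$ and numbers $j=(j_T)_{T\in\mathcal T_h^{int}}$, we construct a continuous function $I_h(v,j)$ in three steps.

**S1.** For each branch that meets the interior of $T$, choose a line through two of its points in $T$. Away from the tip, $\Gamma$ counts as one branch. There are thus at most two lines. Let $d_i$ be the signed distances to them, oriented like $\mathbf n$, and let $n_i=\nabla d_i$.

**S2.** Interpolate the three nodal values by a *local function*
$$\Lambda_T=q_0+q\cdot x+\sum_i\frac{(\beta^--\beta^+)\,q\cdot n_i-j_T}{\beta^+}\max\{d_i,0\}.\tag{3.1}$$

**S3.** On an edge between two interface elements, prescribe the mean of their local functions. On every other edge prescribe the affine interpolant. Let $w$ be the difference on $\partial T$ between these values and $\Lambda_T$. Set $I_h(v,j)=\Lambda_T+\mathcal E_Tw$ on $T$, where
$$\mathcal E_Tw\big(x_T+t(x-x_T)\big)=t\,w(x),\qquad x\in\partial T,\quad 0\le t\le1.$$

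Write $I_hv=I_h(v,0)$. The space $H_h\subset H_0^1(\Omega)$ consists of these functions with zero boundary values. It has one unknown per interior node. For a function $u$ put $j(u)=(u(x_T))$.

**Remark 2.** The function $w$ vanishes at the vertices. We use only that $\mathcal E_T$ is linear, is bounded in the maximum norm and the Lipschitz seminorm, and produces boundedly many affine pieces. On an element cut by one chord we may therefore use the three-triangle extension of [14], with the auxiliary line chosen to keep all angles away from $\pi$. If all interface elements are of this kind, $H_h$ is the conforming space used in [22].

**Lemma 3.1.** Step S2 is uniquely solvable, and
$$\|\nabla I_h(v,j)\|_{L^\infty(T)}\le C\big(h^{-1}\operatorname{osc}_{\omega_T}v+\max_{T'\subset\omega_T}|j_{T'}|\big).\tag{3.2}$$
For $v_h\in H_h$, $k\in\{1,2\}$ and $l\in\{0,1\}$,
$$\sum_{T\in\mathcal T_h^{int}}\kappa_T^lh^2\|\nabla v_h\|^k_{L^\infty(T)}\le C\int_\Sigma\kappa^l|\nabla v_h|^k,\qquad\|v_h\|_{L^\infty}\le Ch^{-1}\|v_h\|.\tag{3.3}$$

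*Proof.* Let $j_T=0$. First suppose there is one line, or two parallel lines in the order of the branches. Then $\Lambda_T=q_0+q_\tau\,\tau\cdot x+q_n\Psi(n\cdot x)$, where $\tau\perp n$ and $\Psi'\in\{1,\beta^-/\beta^+\}$.

The increments along the two legs of $T$ give a system for $(q_\tau,q_n)$ with determinant $\pm h^2(b_1\cos^2\phi+b_2\sin^2\phi)$. Here $\phi$ is the angle between $n$ and a leg, and $b_1,b_2$ are averages of $\Psi'$. So the system is uniformly invertible.

If both branches meet $T$, then $\operatorname{dist}(T,O)=o(1)$, so both have slope $o(1)$ there. The system is an $o(h)$ perturbation of the preceding one. This proves solvability and (3.2).

By compactness and scaling, for every $\theta>0$,
$$h^{-1}\operatorname{osc}_Tv_h\le\theta\|\nabla v_h\|_{L^\infty(T)}+C_\theta h^{-2}\|\nabla v_h\|_{L^1(T)}.$$
On non-interface elements the first term can be omitted. Insert this in (3.2), sum, and absorb that term; neighbouring weights are comparable. This proves the first bound in (3.3). The second follows from $\|\nabla v_h\|_{L^\infty}\le Ch^{-1}\|v_h\|_{L^\infty}$. ∎

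**Lemma 3.2.** There is a constant $C_1$ such that $e=v-I_h(v,j)$ satisfies
$$\|e\|_{L^\infty(T)}+h^{-1}\|\nabla e\|_{L^1(T)}\le C(\tau+h^2\kappa_TM),\qquad\|\nabla e\|_T^2\le C(\tau^2+h^3\kappa_TM^2)$$
in each of the following cases.

(a) $T\in\mathcal T_h^{int}$ and $\operatorname{dist}(T,O)\ge C_1h$. The function $v$ is continuous and piecewise $H^2$ near $T$, with Lipschitz flux jump $u$, and $j=j(u)$. Here $\tau=h\|D^2v\|_{Q_T}$ and $M=h^{-1}\|\nabla v\|_{Q_T}+\|u\|_{C^{0,1}}$, for a rectangle $Q_T\supset\omega_T$ of diameter at most $C_1h/2$.

(b) $\operatorname{dist}(T,O)<C_1h$ and $j=0$. Here $\tau=\operatorname{osc}_{\omega_T}(v-\ell_c)+\|\nabla(v-\ell_c)\|_T$ and $M=|c|$, for any $c$.

*Proof.* We shall write $v=\Lambda+w$ on $\omega_T$, with $|\nabla\Lambda|\le CM$ and
$$\operatorname{osc}_{\omega_T}w+\|\nabla w\|_T\le C(\tau+h^2\kappa_TM).\tag{3.4}$$
For each $T'\subset\omega_T$ we shall also find a local function $\Lambda^0_{T'}$, with gradient $O(M)$, such that
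$$\|\Lambda-\Lambda^0_{T'}\|_{L^\infty(T')}+h^{-1}\|\nabla(\Lambda-\Lambda^0_{T'})\|_{L^1(T')}\le Ch^2\kappa_TM.\tag{3.5}$$

These bounds suffice. By the stability of S2 and S3, $\phi=I_h(\Lambda,j)-\Lambda_T^0$ is $O(h^2\kappa_TM)$ on $T$. It is affine on boundedly many triangles, so $\|\nabla\phi\|_{L^1(T)}\le Ch\|\phi\|_{L^\infty(T)}$. Thus $\Lambda-I_h(\Lambda,j)$ also satisfies (3.5). Its gradient is $O(M)$, so the squared $L^2$ norm of this gradient is $O(h^3\kappa_TM^2)$. Finally, (3.2) and (3.4) bound $w-I_hw$.

(a) Choose $Q_T$ so that, in coordinates $X$ along its sides, $\Gamma$ crosses it as one or two graphs $X_2=G_i(X_1)$ of bounded slope. We arrange that they stay at distance at least $h$ from the top and bottom. They satisfy $|G_i''|\le C\kappa_T$.

Define $\Lambda$ by (3.1), with $n_i$ the normal at one point of the $i$-th graph and with $d_i$ replaced by $n_{i,2}(X_2-G_i(X_1))$. Choose $q$ so that $\nabla\Lambda$ equals the mean of $\nabla v$, up to $O(h\kappa_TM)$, in the top band of height $h$.

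For $\Lambda^0_{T'}$ use the same $q_0,q$, or the appropriate affine piece if $T'$ is uncut. Chords differ from their graphs by $O(h^2\kappa_T)$ in position and $O(h\kappa_T)$ in slope. This gives (3.5).

The function $w$ is continuous and has flux jump $O(h\kappa_TM)$. So $|\nabla w|$ on one side of a graph is at most $C|\nabla w|$ on the other side plus $Ch\kappa_TM$. Also $|D^2\Lambda|\le C\kappa_TM$. Integrate downwards from the top band and use Poincaré's inequality in that band. For $V(X_1)=\sup_{X_2}|\nabla w|$ this yields
$$h^{1/2}\|V\|_{L^2}\le C(\tau+h^2\kappa_TM).$$
Any two points of $Q_T$ can be joined by boundedly many segments of slope at most one in modulus. Hence $\operatorname{osc}w\le C\|V\|_{L^1}$, and (3.4) follows.

(b) Take $\Lambda=\ell_c$. Use $q_0=0$, $q=c$ on cut elements, and $c^+\cdot x$ on the others. We compare all these functions with $c^+\cdot x$, noting that $h^2\kappa_T\simeq h^\gamma$. All lines are within $Ch^\gamma$ of the axis and have slope $O(h^{\gamma-1})$. If $T'$ has two lines, the two kinks cancel to this accuracy, which gives (3.5).

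If $T'$ is cut by $\Gamma_+$ only, then $x_2\ge-Ch^\gamma$ on $T'$. Otherwise a segment inside $T'$, descending from $\Gamma_+$ more steeply than either branch, would cross $\Gamma_-$. So $T'$ lies on the plus side of its line, apart from a strip of width $Ch^\gamma$. Again (3.5) follows. The case of $\Gamma_-$ is symmetric. ∎

Let $R_h$ be the $a$-orthogonal projection onto $H_h$, and put $A_h=R_hA$, $S_h=R_hS$.

**Theorem 3.3.** In the setting of Lemma 2.4(a), with $R\ge Ch$,
$$\sum_{T\subset B_{R/4}}\big(\|\nabla(v-I_hv)\|_T^2+\|v-I_hv\|^2_{L^\infty(T)}\big)\le Ch^2X^2.\tag{3.6}$$
For $v=AF$, the sum over all elements is at most $Ch^2\|F\|^2$. Moreover,
$$\|v-R_hv\|\le Ch\|\nabla(v-R_hv)\|\qquad\forall v\in H_0^1(\Omega),\tag{3.7}$$
$$\|(A-A_h)F\|+h\|(A-A_h)F\|_{L^\infty}\le Ch^2\|F\|,\qquad\|\nabla(S-S_h)\eta\|\le Ch^{1/2}\|\eta\|_\Gamma,\tag{3.8}$$
$$\|\nabla(y^*-I_h(y^*,j(u^*)))\|\le Ch\big(1+|u^*(O)||\log h|^{1/2}\big).\tag{3.9}$$

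*Proof.* On non-interface elements $I_h$ is Lagrange interpolation. For the elements of Lemma 3.2(a), Lemma 2.4(a) gives $\sum\tau^2\le Ch^2X^2$. Lemma 2.2(a) gives
$$\sum h^3\kappa_TM^2\le Ch^2\sum_\rho\rho^{\gamma-1}(R/\rho)^{2\epsilon}X^2\le Ch^2X^2.$$
For the boundedly many elements at the tip, take $c=c(\rho)$ with $\rho\simeq h$. Then (2.1) gives $\tau\le ChX$, and $h^{1+\gamma}|c|^2\le Ch^2X^2$. This proves (3.6). The same argument applies away from $O$, which gives the global version.

Duality gives (3.7) and the $L^2$ bound in (3.8). The maximum norm bound then follows from (3.3). For $e=(S-S_h)\eta$,
$$a(e,e)=\langle\eta,e\rangle\le C\|\eta\|_\Gamma\|e\|^{1/2}\|\nabla e\|^{1/2}\le Ch^{1/2}\|\eta\|_\Gamma\|\nabla e\|.$$

Since $L(y^*-Y)\in L^2$, it suffices to prove (3.9) for $Y$. Away from the tip, use Lemma 3.2(a) with $M\le C(1+|\log r|)$, together with
$$\|D^2Y\|^2_{\Omega\setminus B_h}\le C(1+u^*(O)^2|\log h|).$$
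At the tip take $c=(u^*(O)|\log h|/(\pi\beta^+),0)$. Then $|\nabla(Y-\ell_c)|\le C(1+|\log(r/h)|)$, so $\tau\le Ch$. By (3.2), $I_h(0,j(u^*))$ contributes another $O(h)$ there. ∎

**Lemma 3.4.** Let $D=B_{R/8}$ and $D'=B_R$ with $R\le r_0$. Alternatively, let $D,D'$ be fixed relatively open subsets of $\overline\Omega$ with $\overline D\subset D'$, and put $R=1$. If $z\in H_0^1(\Omega)$ and $Lz=0$ in $D'$, then
$$\|\nabla(z-R_hz)\|_D\le C(h/R)\|\nabla z\|.$$

*Proof.* We may assume $R\ge Ch$. Put $e=z-R_hz$ and $b=(h/R)\|\nabla z\|$. Take a cutoff $\chi$ equal to one on $D$, with slightly larger support and $|\nabla\chi|\le C/R$. With $\chi_T=\max_{\omega_T}\chi$, we have on $T$
$$(1-I_h)(\chi^2e)=\chi_T^2(z-I_hz)+(1-I_h)\big((\chi^2-\chi_T^2)e\big).$$
By (3.2), the $L^2(T)$ norm of the gradient of this function is at most
$$C\chi_T\Big(\|\nabla(z-I_hz)\|_T+\frac hR\|\nabla e\|_T+\frac hR\|e\|_{L^\infty(\omega_T)}\Big).$$
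Over the elements with $\chi_T\ne0$, the squares of the brackets sum to at most $Cb^2$. For the first term this is (3.6) or its analogue away from $O$. For the last term use
$$\|e\|_{L^\infty(\omega_T)}\le Ch^{-1}\|e\|_{\omega_T}+\operatorname{osc}_{\omega_T}z+\operatorname{osc}_{\omega_T}R_hz$$
with (3.7), (2.1) and (3.3).

Since $\chi_T\le\chi+Ch/R$ on $T$, Galerkin orthogonality gives $a(e,\chi^2e)\le Cb(\|\chi\nabla e\|+b)$. As $\|e\|/R\le Cb$, it follows that $\|\chi\nabla e\|\le Cb$. ∎

### 3.2 Discretization of the optimal control problem

Partition $\Gamma$ into arcs of length at most $Ch$, for instance by the mesh. Let $Q_h$ be the $L^2(\Gamma)$ projection onto piecewise constants. The choice $Q_h=1$, which is variational discretization, is also allowed.

**Problem (P$_h$).** Minimize $\frac12\|A_hf+S_hu-y_d\|^2+\frac\alpha2\|u\|_\Gamma^2$ over all $u\in U_{ad}$ with $u=Q_hu$.

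Its unique solution satisfies
$$y_h=A_hf+S_hu_h,\qquad p_h=A_h(y_h-y_d),\qquad u_h=\mathcal P(-Q_hp_h/\alpha).$$
The postprocessed control and the corrected state are
$$\tilde u_h=\mathcal P(-p_h/\alpha),\qquad\tilde y_h=y_h+(1-R_h)I_h(0,j(\tilde u_h)).$$
The function $I_h(0,j)$ plays the role of the flux jump corrections in [8, 9]. Unlike in [22], it is used only once, after the optimization.

## 4 A Priori Error Estimates

We state the main theorem first.

**Theorem 4.1.** Let Assumption 1 hold, $f\in L^2(\Omega)$ and $y_d\in W^{1,s}(\Omega)$ with $s>2$. For small $h$,
$$\|u^*-\tilde u_h\|_\Gamma+\|p^*-p_h\|_\Gamma\le Ch^2\lambda_h,\tag{4.1}$$
$$\|u^*-\tilde u_h\|_{L^1(\Gamma)}+\|p^*-p_h\|\le Ch^2,\tag{4.2}$$
$$\|y^*-\tilde y_h\|\le Ch^2\big(1+|u^*(O)||\log h|^{1/2}\big).\tag{4.3}$$

The proof needs two lemmas. The $L^1$ bound in the first is what keeps $\lambda_h$ out of (4.2) and (4.3).

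**Lemma 4.2.** If $p=AF$ and $\|F\|_{W^{1,s}}\le1$, then
$$\|p-R_hp\|_\Gamma\le Ch^2\lambda_h,\qquad\|p-R_hp\|_{L^1(\Gamma)}\le Ch^2,\qquad\|\nabla(I_hp-R_hp)\|_\Sigma\le Ch^{3/2}\lambda_h.$$

*Proof.* Let $z=S\eta$ and $z_h=S_h\eta$. Split $p=p_1+p_2$, where $p_1=\chi p$ and $\chi\in C_c^\infty(\Omega)$ equals one near $\overline{\Omega^-}$. By Lemma 3.4,
$$|\langle p_2-R_hp_2,\eta\rangle|=|a(p_2-I_hp_2,z-z_h)|\le Ch^2\|\eta\|_\Gamma.$$
The same lemma, applied to $p_2-I_hp_2$, gives $\|\nabla(I_hp_2-R_hp_2)\|_\Sigma\le Ch^2$. It remains to treat $p_1$.

*Consistency.* By (2.4) and Lemma 3.2, for $T\subset\Sigma$,
$$\|p-I_hp\|_{L^\infty(T)}+h^{-1}\|\nabla(p-I_hp)\|_{L^1(T)}\le Ch^2\kappa_T.\tag{4.4}$$
Let $\partial$ be the derivative along one mesh axis. Two triangles sharing an edge in that direction form a parallelogram $P$. If $\operatorname{dist}(P,\Gamma)\ge h$, then $\partial v_h$ is constant on $P$ for $v_h\in H_h$.

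For quadratic $\phi$, the function $\phi-I_h\phi$ is even about the centre of $P$, so $\int_P\partial(\phi-I_h\phi)=0$. The Bramble–Hilbert lemma gives
$$\Big|\int_P\partial(p_1-I_hp_1)\,\partial v_h\Big|\le Ch^2\|D^3p_1\|_P\|\nabla v_h\|_P.$$
By (4.4) and (3.3), the remaining triangles contribute at most $Ch\int_\Sigma\kappa|\nabla v_h|$.

Cover $\Omega$ by the dyadic annuli $K_\rho$ with $h\le\rho\le r_0/4$. Replace the smallest by the full disc, and count the exterior region as one more set with $\rho=1$. Put
$$Z_\rho(v)=h^{-1/2}\|\nabla v\|_{K_\rho\cap\Sigma}+\rho^{-1/2}\|\nabla v\|_{K_\rho}.$$
Since $|K_\rho\cap\Sigma|\le Ch\rho$, the two contributions and (2.4) give
$$|a(p_1-I_hp_1,v_h)|\le Ch^2\sum_\rho\rho^{\gamma-3/2}Z_\rho(v_h).\tag{4.5}$$
We have $\sum\rho^{2\gamma-3}\simeq\lambda_h^2$ and $Z_\rho(v)\le2h^{-1/2}\|\nabla v\|_{K_\rho}$. Taking $v_h=I_hp_1-R_hp_1$ proves the third estimate.

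*Duality.* We have
$$\langle p_1-R_hp_1,\eta\rangle=\langle p-I_hp,\eta\rangle-a(p_1-I_hp_1,z_h).$$
The first term is controlled by (4.4), since $\|\kappa\|_\Gamma\le C\lambda_h$ and $\|\kappa\|_{L^1(\Gamma)}\le C$. By (4.5), and since $\epsilon<\gamma-1$, it suffices to prove
$$\sum_\rho Z_\rho(z_h)^2\le C\|\eta\|_\Gamma^2,\qquad Z_\rho(z_h)\le C\rho^{1/2-\epsilon}\|\eta\|_{L^\infty(\Gamma)}.\tag{4.6}$$
Lemma 2.2(a) gives $Z_\rho(z)\le C(\rho^{1/2}m(2\rho)+\|\eta\|_{\Gamma\cap K_\rho^*})$, and a bound $C\|\eta\|_\Gamma$ on the exterior region. On the smallest disc this is immediate. So both bounds in (4.6) hold for $z$, by Lemma 2.4(c). The first holds for $z-z_h$ by (3.8).

For the second, let $|\eta|\le1$. We may assume $8\rho\le r_0$. Split $\eta$ into its part in $B_{8\rho}$ and its parts $\eta_R$ in $B_{2R}\setminus B_R$, for $R=8\rho,16\rho,\dots$. The last part, with $R\simeq r_0$, takes the rest of $\Gamma$.

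The trace embedding $H^1(\Omega)\subset L^{1/\epsilon}(\Gamma)$ gives $\|\nabla S\eta_R\|\le CR^{1-\epsilon}$. Apply (3.8) to the inner part and Lemma 3.4 to the others:
$$\|\nabla(z-z_h)\|_{B_\rho}\le Ch^{1/2}\rho^{1/2}+C\sum_RhR^{-\epsilon}\le Ch^{1/2}\rho^{1/2-\epsilon}.$$
This proves (4.6). ∎

**Lemma 4.3.** For $\bar u=\mathcal P(-Q_hp^*/\alpha)$ we have $\|S_h(u^*-\bar u)\|\le Ch^2$.

*Proof.* There is nothing to prove if $Q_h=1$. Regard $v=-p^*/\alpha$ as a function of arc length from $O$. By (2.4), $v'$ is bounded and $v''\in L^1$.

The difference $Q_hu^*-\bar u$ vanishes on an arc unless $v$ equals $u_a$ or $u_b$ inside that arc. In that case its integral in modulus is at most $Ch^2\max|v'|$, with the maximum taken over the arc.

List in order the arcs inside which $v$ takes the value $u_b$. By Rolle's theorem, $v'$ vanishes between any two such points. So $\max|v'|$ on a listed arc is at most $\int|v''|$ from its beginning to the end of the next listed arc. These stretches overlap at most twice. For the last arc, and an arc containing $O$, use the bound on $v'$. The same argument applies to $u_a$, and therefore $\|Q_hu^*-\bar u\|_{L^1(\Gamma)}\le Ch^2$.

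For $\|\phi\|=1$,
$$(S_h(u^*-\bar u),\phi)=\langle u^*-Q_hu^*,A_h\phi-Q_hA\phi\rangle+\langle Q_hu^*-\bar u,A_h\phi\rangle.$$
Here $|u^*-Q_hu^*|\le Ch$. By (3.8), $A_h\phi$ is bounded and differs from $A\phi$ by $O(h)$. The tangential derivative of $A\phi$ is bounded in $L^2(\Gamma)$, by Lemma 2.4(a) and traces from $\Omega^+$. Both terms are thus $O(h^2)$. ∎

*Proof of Theorem 4.1.* Put $\xi=y^*-R_hy^*$. Then
$$p^*-p_h=(p^*-R_hp^*)+A_h\xi+A_hS_h(u^*-u_h).\tag{4.7}$$
Theorem 3.3 gives $\|\xi\|\le Ch^{3/2}$. Since $u^*$ is bounded, (3.8) and the $L^1$ estimate of Lemma 4.2 give
$$|(\xi,\phi)|=|(f,(A-A_h)\phi)+\langle u^*,(A-A_h)\phi\rangle|\le Ch^2\|\phi\|_{W^{1,s}}.$$
Now $\langle A_h\xi,\eta\rangle=(\xi,S\eta)-(\xi,(S-S_h)\eta)$, and there is an analogous identity for $(A_h\xi,F)$. Hence
$$\|A_h\xi\|_\Gamma+\|A_h\xi\|\le Ch^2.$$

Put $w=\bar u-u_h$. By (4.7) and Lemmas 4.2 and 4.3,
$$p^*-p_h=e_0+A_hS_hw,\qquad\|e_0\|_{L^1(\Gamma)}\le Ch^2.$$
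The map $\mathcal P$ is monotone and nonexpansive. So $\alpha w=-\theta Q_h(p^*-p_h)$ for some function $\theta=Q_h\theta$ with values in $[0,1]$. It follows that
$$\alpha\|S_hw\|^2=\alpha\langle w,A_hS_hw\rangle=-\langle\theta Q_he_0,A_hS_hw\rangle-\int_\Gamma\theta\,(Q_hA_hS_hw)^2\le Ch^2\|S_hw\|.$$
The last step uses the uniform bound for $A_h:L^2\to L^\infty$. With Lemma 4.3, we obtain
$$\|S_h(u^*-u_h)\|\le Ch^2.\tag{4.8}$$
Now (4.7), Lemma 4.2 and (3.8) prove (4.1) and (4.2). They also give
$$\|p^*-p_h\|_{L^\infty}\le Ch,\qquad\|\nabla(I_hp^*-p_h)\|_\Sigma\le Ch^{3/2}\lambda_h.\tag{4.9}$$

Finally,
$$y^*-\tilde y_h=(1-R_h)\Big(y^*-I_h(y^*,j(u^*))+I_h(0,j(u^*-\tilde u_h))\Big)+S_h(u^*-u_h).$$
There are $O(1/h)$ interface elements, so (3.2) and (4.9) give $\|\nabla I_h(0,j(u^*-\tilde u_h))\|\le Ch^{3/2}$. Thus (3.7), (3.9) and (4.8) prove (4.3). ∎

## 5 Examples

This section proves lower bounds. The bound for the state holds for every cusp.

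**Theorem 5.1.** Under the assumptions of Theorem 4.1, suppose $u^*(O)\ne0$. Then for small $h$,
$$\|y^*-\tilde y_h\|\ge C^{-1}h^2|\log h|^{1/2},\qquad\|y^*-\tilde y_h\|_{L^\infty}\ge C^{-1}h.$$

*Proof.* Consider the elements in $\{x_1<0,\ Ch<r<r_0\}$. On each of them $\tilde y_h$ is affine. Since $|D^2\Theta|\simeq1/r$ and $|D^3\Theta|\le C/r^2$, the $L^2(T)$ distance from $\Theta$ to the affine functions is at least $C^{-1}h^3/r$.

For $v=y^*-u^*(O)\Theta$, that distance is at most $Ch^2\|D^2v\|_T$, and $D^2v\in L^2$ by Theorem 2.5. Summing squares proves the first claim. For the second, use one element with $r\simeq h$, on which $\|D^2v\|_T=o(1)$. ∎

For the control, let $c$ be the vector of Lemma 2.4(b) for $p^*$. It is the limit of $\nabla p^*$ at the tip from inside the cusp. We consider two cases.

**Case 1.** Near the tip $g_-=0$ and $g_+=t^\gamma$, with any $\gamma\in(1,2)$. The mesh position is arbitrary, and $c_2\ne c_1\cot\gamma\pi$.

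**Case 2.** $\Gamma$ is the waterdrop (1.1) in $(-1,1)^2$. The number of squares per side is even and the diagonals have slope $+1$. The chords and the extension of [14] are used wherever they are defined, and $2c_1+c_2\ne0$.

**Theorem 5.2.** Under the assumptions of Theorem 4.1, let $\beta^+\ne\beta^-$ and $u_a<u^*(O)<u_b$. In both cases, for small $h$,
$$\|u^*-\tilde u_h\|_\Gamma\ge C^{-1}h^2\lambda_h.$$
In both cases there are data satisfying these conditions together with $u^*(O)\ne0$.

*Proof.* The map $F\mapsto(AF(O),c)$ is continuous on $L^s$. It is onto $\mathbb R^3$: take $F=L\ell_c$, and $F=L\chi$ with a cutoff $\chi$ equal to one near $\overline{\Omega^-}$. By density it is also onto on smooth $F$.

Choose a smooth $F$ with the required values. Put $p^*=AF$, $u^*=-p^*/\alpha$, $f=0$ and $y_d=Su^*-F$, and take the bounds wide enough. Then (2.5) holds. This proves the last assertion.

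By (4.9), $u^*-\tilde u_h=-(p^*-p_h)/\alpha$ near $O$. So it suffices to bound $e=p^*-p_h$ from below there.

*The next term of the adjoint state.* Write $p=p^*$, $b=1-\beta^-/\beta^+$ and $\delta(t)\sim\delta_0t^\gamma$. By Lemmas 2.2(c) and 2.4(b), the functions
$$\rho^{-\gamma}\big(p^+(\rho x)-p(O)-\rho\,c^+\cdot x\big)$$
are precompact in $C^2$, locally away from $O$ and up to the flattened branches. Every limit $\Pi$ as $\rho\to0$ is harmonic off the positive axis and is $O(r^\gamma)$.

By (2.4), the increment of $p$ across the cusp is $(c_2+o(1))\delta$, and that of $\partial_2p^-$ is $O(t^{2\gamma-2})$. On $\Gamma_\pm$ the flux condition reads
$$\beta^+\partial_2p^+=\beta^-\partial_2p^-+(\beta^+-\beta^-)c_1g_\pm'+O(t^{2\gamma-2}).$$
So $\Pi$ and $\partial_2\Pi$ jump upwards across the axis by $b\delta_0c_2t^\gamma$ and $b\delta_0c_1\gamma t^{\gamma-1}$. A harmonic function on the plane that is bounded by $Cr^\gamma$ vanishes, because $\gamma$ is not an integer. These jumps therefore determine the limit:
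$$\Pi=\frac{b\delta_0r^\gamma}{2\sin\gamma\pi}\big(c_1\cos\gamma(\pi-\vartheta)+c_2\sin\gamma(\pi-\vartheta)\big),\qquad D^2p^+=D^2\Pi+o(r^{\gamma-2}).\tag{5.1}$$

*Case 1.* On the straight branch, $\Pi=\frac b2(c_1\cot\gamma\pi-c_2)t^\gamma$. Thus, for small $t$, $\partial_1^2p(t,0)$ has one sign and size comparable to $t^{\gamma-2}$. Each interval $(t,t+h)$ contains a subinterval of length $h/C$ on which $p_h$ is affine. For $t\ge h$, it contributes at least $C^{-1}h^5t^{2\gamma-4}$ to $\|e\|_\Gamma^2$. Summation proves the claim.

*Case 2.* We show that the interpolation error has a sawtooth along $\Gamma_+$ which the discrete solution cannot cancel. Near $\Gamma_+$, (5.1) gives
$$D^2p^+=bg_+''\begin{pmatrix}c_2&c_1\\c_1&-c_2\end{pmatrix}+o(g_+''),\qquad D^2p^-=o(g_+'').\tag{5.2}$$
To obtain the second relation on $\Gamma_+$, differentiate $[p]=0$ twice and $[\beta\partial_{\mathbf n}p]=0$ once along the branch, and use $\Delta p^-=O(1)$. It extends into the cusp by the Hölder bound of Lemma 2.2(c).

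Let $\theta_i$ be the fractional part of $g_+(ih)/h$, and put $k_i=g_+''(ih)$. Consider indices with $h^{1/2}\le ih\le2h^{1/4}$ and $\frac14\le\theta_i\le\frac34$. The branch has slope $o(1)$ there. It crosses a mesh square $C_i$ through points $P_i,P_i',P_{i+1}$ on the left side, the diagonal and the right side. Define
$$\Phi_i(v)=v(P_i')-(1-\theta_i)v(P_i)-\theta_iv(P_{i+1}).$$

For a horizontal cut at relative height $\theta$, the local functions with $j=0$ are spanned by $1$, $x_1$ and a broken linear function $\Psi(x_2)$. Normalize $\Psi$ to be $0$ at the bottom and $1$ at the top, and let $\mu(\theta)$ be its value at the cut.

Let $v_h=I_hp-p_h$. Denote by $w_i$ its increment along the left side of $C_i$, and by $M_i$ its Lipschitz constant on $C_{i-1}\cup C_i\cup C_{i+1}$. The actual chords are $o(1)$ perturbations of a horizontal cut. The averaging in S3 therefore gives
$$\Phi_i(v_h)=\Big(\frac{\theta_i+\mu(\theta_i)}2-\theta_i\mu(\theta_i)\Big)(w_{i+1}-w_i)+o(h)M_i.\tag{5.3}$$
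By (3.3) and (4.9), $\sum_ih^3M_i^2\le Ch^4\lambda_h^2$.

Next we compute $\Phi_i(I_hp-p)$. On a triangle $T$ of $C_i$, let $P,P'$ be the cut points. Let $Z$ be the point of the arc whose tangent is parallel to the chord; it is within $o(h)$ of the midpoint. Let $\Lambda^0_T$ be the local function whose minus piece is the linear Taylor polynomial of $p^-$ at $Z$.

By (5.2), $p-\Lambda_T^0$ is $o(h^2k_i)$ at the lower vertices and at $P,P'$. By the jump conditions, the gradient of the plus piece of $\Lambda^0_T$ is $\nabla p^+(Z)$. So at an upper vertex $X$, up to $o(h^2k_i)$,
$$(p-\Lambda_T^0)(X)=\frac{bk_i}2\Big(c_2(X_1-P_1)(X_1-P_1')+2c_1(X_1-Z_1)(1-\theta_i)h-c_2(1-\theta_i)^2h^2\Big).$$
Here the subscript $1$ denotes the first coordinate.

To the same accuracy, the local interpolant of this residual is $\alpha_1\Psi+\Delta\,(x_1-ih)/h$ on the upper left triangle and $\alpha_2\Psi$ on the lower right one. The coefficients agree in neighbouring squares, again up to $o(h^2k_i)$. Subtracting the values at the two upper vertices gives
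$$\Delta=\tfrac12bk_ih^2(1-\theta_i)(2c_1+c_2).$$
After averaging, the terms in $\Psi$ take the same value at all three cut points. Therefore
$$\Phi_i(I_hp-p)=\tfrac14b(2c_1+c_2)\theta_i(1-\theta_i)h^2k_i+o(h^2k_i).\tag{5.4}$$

Between consecutive cut points the branch stays in one subtriangle. Along it, $p-I_hp$ has size $O(h^2k_i)$ and second derivative $O(k_i)$. Thus $e$ has Lipschitz constant at most $M_i+Chk_i$ on $\Gamma_+\cap C_i$. For each integer $n\ge1$, it follows that
$$|\Phi_i(e)|\le\frac{Ch}n(M_i+hk_i)+C_nh^{-1/2}\|e\|_{\Gamma_+\cap C_i}.\tag{5.5}$$

Fix $n$, and average the identity $\Phi_i(I_hp-p)=\Phi_i(v_h)-\Phi_i(e)$ over $n$ consecutive squares. Since $\theta_{i+1}-\theta_i=o(1)$, the main term of (5.3) telescopes, whereas (5.4) keeps its sign.

Now take the norm $(\sum_ih|\cdot|^2)^{1/2}$ over starting indices with $h^{1/2}\le ih\le h^{1/4}$ and $\frac13\le\theta_i\le\frac23$. These make up a fixed fraction of each dyadic range. As $k_i^2\simeq1/(ih)$, we have $\sum hk_i^2\ge C^{-1}|\log h|$. From (5.3)–(5.5),
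$$C^{-1}h^2\lambda_h\le C_n\|e\|_{\Gamma\cap B_{3h^{1/4}}}+C\big(n^{-1}+o(1)\big)h^2\lambda_h.$$
Choose $n$ large and then $h$ small. ∎

## 6 Conclusion

For an interface with one outward cusp, the gradient of the optimal state is singular unless the optimal control vanishes at the tip. A conforming immersed element with one unknown per node nevertheless gives second order for the adjoint state in $L^2(\Omega)$ and for the control in $L^1(\Gamma)$. The $L^2$ bound for the state is sharp for every cusp with $u^*(O)\ne0$. The $L^2$ bound for the control is sharp in the two cases of Section 5. On the waterdrop, both errors can be of exact order $h^2|\log h|^{1/2}$, and the state then converges at most linearly in the maximum norm. The manufactured solutions of [22] have $u^*(O)=0$ and $c=0$, so they show neither effect. Our analysis assumes exact integration and a uniform mesh, and it does not track the dependence of the constants on $\alpha$ or on the contrast.

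## References

[1] T. Apel, J. Pfefferer, A. Rösch. Finite element error estimates on the boundary with application to optimal control. *Math. Comp.* 84, 2015.

[2] M. Avellaneda, F.-H. Lin. Compactness methods in the theory of homogenization. *Comm. Pure Appl. Math.* 40, 1987.

[3] Y. Chen, S. Hou, X. Zhang. An immersed finite element method for elliptic interface problems with multi-domain and triple junction points. *Adv. Appl. Math. Mech.* 11, 2019.

[4] Z. Chen, Y. Liu. An arbitrarily high order unfitted finite element method for elliptic interface problems with automatic mesh generation, Part II. Piecewise-smooth interfaces. arXiv:2403.03418.

[5] W. Chickouche, S. Nicaise. Regularity of the solution of some transmission problems in domains with cuspidal point. *Ann. Fac. Sci. Toulouse Math.* 16, 2007.

[6] M. Chipot, D. Kinderlehrer, G. Vergara-Caffarelli. Smoothness of linear laminates. *Arch. Ration. Mech. Anal.* 96, 1986.

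[7] H. Dong, L. Xu. Higher regularity for solutions to equations arising from composite materials. arXiv:2206.06321.

[8] Y. Gong, B. Li, Z. Li. Immersed-interface finite-element methods for elliptic interface problems with nonhomogeneous jump conditions. *SIAM J. Numer. Anal.* 46, 2008.

[9] X. He, T. Lin, Y. Lin. Immersed finite element methods for elliptic interface problems with non-homogeneous jump conditions. *Int. J. Numer. Anal. Model.* 8, 2011.

[10] M. Hinze. A variational discretization concept in control constrained optimization: the linear-quadratic case. *Comput. Optim. Appl.* 30, 2005.

[11] P. Laurençot, C. Walker. $H^2$-regularity for a two-dimensional transmission problem with geometric constraint. arXiv:2103.07301.

[12] D. Leykekhman, B. Vexler. Finite element approximation of three-dimensional elliptic optimal control problems with curve-supported controls. arXiv:2611.15474.

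[13] Y. Y. Li, L. Nirenberg. Estimates for elliptic systems from composite material. *Comm. Pure Appl. Math.* 56, 2003.

[14] Z. Li, T. Lin, X. Wu. New Cartesian grid methods for interface problems using the finite element formulation. *Numer. Math.* 96, 2003.

[15] J. M. Melenk, B. Wohlmuth. Quasi-optimal approximation of surface based Lagrange multipliers in finite element methods. *SIAM J. Numer. Anal.* 50, 2012.

[16] C. Meyer, A. Rösch. Superconvergence properties of optimal control problems. *SIAM J. Control Optim.* 43, 2004.

[17] N. G. Meyers. An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations. *Ann. Scuola Norm. Sup. Pisa* 17, 1963.

[18] J. A. Nitsche, A. H. Schatz. Interior estimates for Ritz–Galerkin methods. *Math. Comp.* 28, 1974.

[19] L. A. Oganesyan, L. A. Rukhovets. Study of the rate of convergence of variational difference schemes for second-order elliptic equations in a two-dimensional field with a smooth boundary. *USSR Comput. Math. Math. Phys.* 9, 1969.

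[20] J. Pfefferer, B. Vexler. Numerical analysis for Neumann optimal control problems on convex polyhedral domains. arXiv:2409.10736.

[21] C. Yang, T. Wang, X. Xie. An interface-unfitted finite element method for elliptic interface optimal control problem. arXiv:1805.04844.

[22] Z. Zhang, K. Ito, Z. Li. A Neumann interface optimal control problem with elliptic PDE constraints and its discretization and numerical analysis. arXiv:2309.09151.
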